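# Size-independent fast-switching thresholds for limit cycles on balanced directed hypergraphs with a master stability margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging theory guarantees that a rapidly switching network synchronizes if its average does so exponentially, but the switching rate it requires diverges as the spectral gap closes. We show that this loss can be avoided for attracting hyperbolic limit cycles with nondegenerate phase coupling, on balanced directed uniform hypergraphs with single-head hyperedges and bounded strength. We assume that the Master Stability Function is at most $m\operatorname{Re}z$, with $m>0$, on a set lying between the transverse spectrum and the numerical range of the averaged Laplacian. For normal Laplacians the spectrum suffices. Synchronization is then linearly stable beyond a switching rate that depends neither on the number of nodes nor on the spectral gap. The switching may be periodic, irregular or random, provided its expected averages over short windows are close to a fixed network. Stability holds in mean square, at a rate proportional to the algebraic connectivity. Two families of Stuart–Landau networks show that the uniform threshold is lost if balance is dropped, even for undirected averages, or if the margin is imposed only on the spectrum of a non-normal average.

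## I. Introduction

Many natural and engineered systems consist of identical units that fall into step through their interactions. For a static network, the Master Stability Function (MSF) decides the linear stability of this state from the eigenvalues of the Laplacian [2]. The method extends to many-body interactions [3], including directed ones [4].

When the connections change quickly, one expects the units to respond to the averaged network. This was proved by Stilwell, Bollt and Roberson for deterministic switching [5], and by Belykh, Belykh and Hasler for random blinking [6,7]. Related results cover linear agents [8] and systems with both slow and fast time dependence [9]. Recently Segnou, Carletti and Ghosh [1] treated nonlinear coupling on periodic, balanced, directed hypergraphs. They proved that uniform exponential stability of the averaged transverse modes persists when the switching period is below some threshold. Among the problems they left open are random or irregular switching and the estimation of this threshold.

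Computable thresholds exist for a given linear system [10–12]. A switching-dependent MSF is also available for commuting undirected Laplacians, within a reduced model of saddle-focus oscillators [13]. Large networks of limit cycles raise a further difficulty. The arguments of [1,12] make a norm of the switching error smaller than the contraction of the averaged system. A limit cycle has a neutral phase, so that contraction becomes weak when the spectral gap is small. On a ring of $N$ nodes, the proof in [1] covers only periods of order $N^{-2}$ or less. For scalar consensus on balanced digraphs the difficulty is absent, because the Euclidean norm is a common Lyapunov function [14]. For oscillators, however, every frozen configuration may be unstable [1].

Our main result, Theorem 1(a), is a threshold that does not shrink with the network. It applies to hyperbolic limit cycles with nondegenerate phase coupling on balanced hypergraphs. The threshold depends only on the oscillator, the coupling function, a bound on the node strengths and two parameters describing an MSF margin. The configurations need not commute or be connected, and they may be random. We know of no earlier threshold of this kind for general limit cycles. Theorem 1(b) treats arbitrary synchronous solutions without balance, with a threshold that depends on the averaged decay estimate. That part is in the spirit of classical averaging, and with it Theorem 1 contains the theorem of [1]. Theorem 2 shows that part (a) fails without balance, and also fails under a purely spectral margin.

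The idea of the proof is to measure the switching error by the phase differences along the links, so that it is as small as the dissipation itself. We combine the window-by-window comparison of [1,5], the use of the symmetrized Laplacian from [14], and a Parseval argument of the type used for integral quadratic constraints [15]. Non-normality is handled by resolvent bounds, as in the theory of pseudospectra [16], whose relevance to synchronization was pointed out in [17,18].

## II. The general framework

Consider $N$ units coupled through a $d$-uniform directed hypergraph in which each hyperedge has one head and $d$ tail nodes:

$$
\dot x_\ell=f(x_\ell)+\sum_{j_1,\dots,j_d}A_{\ell j_1\dots j_d}(t)\big[h(x_{j_1},\dots,x_{j_d})-h(x_\ell,\dots,x_\ell)\big],\qquad x_\ell\in\mathbb R^n. \tag{1}
$$

This is the model of [1], with the coupling strength absorbed in $h$ and the fast time scale in $A$. The functions $f,h$ are $C^2$. The tensor is nonnegative, symmetric in the tail indices, and zero when two indices coincide.

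Let $x_s$ solve $\dot x=f(x)$, and put $J(t)=Df(x_s)$ and $H(t)=\sum_{i=1}^d\partial_ih(x_s,\dots,x_s)$. We assume that $J$ is bounded and that $H$ is bounded and Lipschitz. Both hold if $x_s$ is bounded. The linearization of (1) has the matrix $I\otimes J+L(t)\otimes H$ [1,4], where $L$ has zero row sums and

$$
L_{\ell j}=\sum_{j_2,\dots,j_d}A_{\ell jj_2\dots j_d},\qquad j\ne\ell .
$$

We call any real matrix with zero row sums and nonnegative off-diagonal entries a *Laplacian*. It has *strength at most* $\Delta$ if the off-diagonal entries of each row and of each column sum to at most $\Delta$. In that case $\|L\|\le2\Delta$. It is *balanced* if its column sums vanish.

Let $P$ be the orthogonal projection onto $V=\mathbf 1^\perp$. Since $L\mathbf 1=0$, the transverse part of a perturbation obeys

$$
\dot y=[I\otimes J(t)+PL(t)\otimes H(t)]\,y,\qquad y\in V\otimes\mathbb R^n. \tag{2}
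$$

For balanced $L$ the factor $P$ can be dropped. Spectra of Laplacians will always refer to the action on $V$.

We allow $A(t)$ to be a measurable random process. Let $t_0<t_1<\dots\to\infty$ be deterministic times and set $\tau_k=t_{k+1}-t_k$. Let $(\mathcal F_k)$ be a filtration such that $y(t_0)$ and the path of $A$ before $t_k$ are $\mathcal F_k$-measurable. We assume $\mathbb E\|y(t_0)\|^2<\infty$ and write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. The switching is **$(\tau,\delta)$-fast** around a constant Laplacian $\bar L$ if, for all $k$ and $i\ne j$,

$$
\tau_k\le\tau,\qquad\Big|\mathbb E_k\frac1{\tau_k}\int_{t_k}^{t_{k+1}}L_{ij}(t)\,dt-\bar L_{ij}\Big|\le\delta\bar L_{ij}. \tag{3}
$$

Switching with period $\tau$ satisfies (3) with $\delta=0$. So do independent configurations with mean $\bar L$, redrawn every $\tau$ time units. An irreducible finite-state Markov chain, sped up by $1/\varepsilon$, is $(\varepsilon T_\delta,\delta)$-fast for every $\delta>0$, because its expected occupation fractions converge. Here $T_\delta$ depends only on $\delta$ and the chain.

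Throughout, $L(t)$ and $\bar L$ have strength at most $\Delta$. We denote by $\Psi(t,s)$ the propagator of (2) with $\bar L$ in place of $L(t)$.

For a balanced Laplacian $L$ of strength at most $\Delta$, set $S_L=-(L+L^\top)/2$. For $v\in\mathbb C^N$ we have the standard relations

$$
\langle v,S_Lv\rangle=\frac12\sum_{i\ne j}L_{ij}|v_i-v_j|^2,\qquad\|Lv\|^2,\ \|L^\top v\|^2\le2\Delta\langle v,S_Lv\rangle. \tag{4}
$$

The inequalities follow from Cauchy–Schwarz in each row of $L$ and of $L^\top$. Hence the numerical range of $L$ lies in the disc

$$
\mathcal D=\{z:\ |z|^2\le-2\Delta\operatorname{Re}z\}.
$$

When $\bar L$ is balanced we write $S=S_{\bar L}$. Its smallest eigenvalue $\lambda\le2\Delta$ on $V$ is the algebraic connectivity.

The uniform result requires the following assumption on the oscillator.

**(C)** The solution $x_s$ is a limit cycle of period $T$. Its Floquet multiplier $1$ is simple and the others lie in the open unit disc. Moreover $\int_0^TZ^\top Hp\,dt\ne0$, where $p=\dot x_s$ and $Z$ is the periodic solution of $\dot Z=-J^\top Z$ with $Z^\top p=1$.

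Under (C), let $\Phi(z)$ be the monodromy matrix of $\dot\xi=(J+zH)\xi$ over $[0,T]$. It is entire in $z$. The MSF $\mathcal M(z)$ is $T^{-1}$ times the logarithm of its spectral radius, and is continuous. Near $z=0$ the multiplier $1$ continues to a simple, dominant, holomorphic eigenvalue $\nu(z)$, with $\nu'(0)=\int_0^TZ^\top Hp\,dt$. The last condition in (C) thus says that the MSF has nonzero slope at the origin.

For $\eta>0$ define

$$
W_\eta(\bar L)=\big\{z=\langle v,\bar Lv\rangle:\ v\in V_{\mathbb C},\ \|v\|=1,\ \|\bar Lv-zv\|^2\le\eta^2|\operatorname{Re}z|\big\}.
$$

This set contains the spectrum of $\bar L$ and is contained in its numerical range. Our margin condition, with parameters $m,\eta>0$, is

$$
\mathcal M(z)\le m\operatorname{Re}z\qquad\text{for all }z\in W_\eta(\bar L). \tag{5}
$$

We treat two settings together.

* **Setting (a).** Assumption (C) holds, $L(t)$ and $\bar L$ are balanced, $\lambda>0$, and (5) holds. Constants may depend only on $J,H,\Delta,m,\eta$. We shift time by a multiple of $T$ so that $0\le t_0<T$.
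* **Setting (b).** There are $K,a>0$ with $\|\Psi(t,s)\|\le Ke^{-a(t-s)}$ for $t\ge s$. Constants may depend only on $J,H,\Delta,K,a$. We take $t_0=0$ and fix $T$ with $Ke^{-aT/2}\le1/2$.

In setting (a), split $y$ into phases and amplitudes and define its energy by

$$
\theta(y)=(I\otimes Z(0)^\top)y,\qquad r(y)=y-\theta(y)\otimes p(0),\qquad\mathcal E(y)=\langle\theta,S\theta\rangle+\|r\|^2 .
$$

In setting (b), put $\theta=0$, $r=y$ and $\mathcal E(y)=\|y\|^2$.

We sample the solution once every $T$ time units. Let $Y_j=\Psi(jT,t_k)y(t_k)$, where $k$ is the last index with $t_k\le jT$, or $k=0$ if there is none. With $\Psi_j=\Psi((j+1)T,jT)$, set

$$
U_j=Y_{j+1}-\Psi_jY_j,\qquad b_j=\|\theta(Y_{j+1})\|^2-\|\theta(\Psi_jY_j)\|^2 .
$$

The next two lemmas are proved in Appendices A and B. The first bounds the effect of switching by the energy, which can be much smaller than $\|Y_j\|^2$.

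**Lemma 1.** *In either setting, if (3) holds with $\tau,\delta\le1$, then*

$$
\mathbb E\|U_j\|^2+|\mathbb E\,b_j|\le C(\tau+\delta)\,\mathbb E\,\mathcal E(Y_j).
$$

The second concerns the averaged system alone. In setting (a), all the $\Psi_j$ equal $\Psi_0$.

**Lemma 2.** *In setting (a) there are constants $c\in(0,m/2]$ and $C_0,G_1,G_2>0$ with the following property. Put $\varrho=e^{-c\lambda T}$ and $D(y)=\varrho^2\|\theta(y)\|^2-\|\theta(\Psi_0y)\|^2$. For all $y\in V_{\mathbb C}\otimes\mathbb C^n$ and $|\zeta|=\varrho$,*

$$
|D(y)|\le C_0\,\mathcal E(y),\qquad\mathcal E(y)\le G_1\|(\zeta-\Psi_0)y\|^2+G_2D(y). \tag{6}
$$

We can now state the main result.

**Theorem 1.** *Let $L(t)$ and $\bar L$ have strength at most $\Delta$, and let the switching be $(\tau,\delta)$-fast around $\bar L$.*

*(a) Assume (C). Suppose that $L(t)$ and $\bar L$ are balanced, that $\lambda>0$, and that (5) holds. There are $\tau^*,c,C>0$, depending only on $J,H,\Delta,m,\eta$, such that $\tau+\delta\le\tau^*$ implies*

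$$
\mathbb E\|y(t)\|^2\le Ce^{-2c\lambda(t-t_0)}\,\mathbb E\|y(t_0)\|^2,\qquad t\ge t_0 .
$$

*In particular, $\tau^*$, $c$ and $C$ are independent of $N$ and $\lambda$.*

*(b) Without (C) or balance, suppose that $\|\Psi(t,s)\|\le Ke^{-a(t-s)}$ for $t\ge s$, with $a>0$. There are $\tau^*,C>0$, depending only on $J,H,\Delta,K,a$, such that $\tau+\delta\le\tau^*$ implies*

$$
\mathbb E\|y(t)\|^2\le Ce^{-a(t-t_0)}\,\mathbb E\|y(t_0)\|^2,\qquad t\ge t_0 .
$$

*Proof.* The coefficients of (2) are bounded. Hence $\|Y_0\|\le C\|y(t_0)\|$, and $\|y(t)\|\le C\|Y_j\|$ for $t\ge t_0$ in $[jT,(j+1)T]$. It is therefore enough to estimate $Y_j$.

In case (b), Lemma 1 gives

$$
(\mathbb E\|Y_{j+1}\|^2)^{1/2}\le\big(\tfrac12e^{-aT/2}+C\sqrt{\tau+\delta}\,\big)(\mathbb E\|Y_j\|^2)^{1/2},
$$

and the claim follows for small $\tau+\delta$.

In case (a), fix an integer $j_*$. Let $\tilde Y_j=Y_j$ for $j\le j_*$, and $\tilde Y_j=\Psi_0^{\,j-j_*}Y_{j_*}$ afterwards. Each eigenvalue of $\bar L$ belongs to $W_\eta$ and has real part at most $-\lambda$. Triangularizing $\bar L$ and using (5), we see that $\Psi_0$ has spectral radius at most $e^{-m\lambda T}<\varrho$. Thus $\hat y(\zeta)=\sum_{j\ge0}\zeta^{-j}\tilde Y_j$ converges on $|\zeta|=\varrho$, and

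$$
(\zeta-\Psi_0)\hat y(\zeta)=\zeta Y_0+\sum_{j<j_*}\zeta^{-j}U_j .
$$

By Parseval's identity, the mean of $D(\hat y(\zeta))$ over this circle is

$$
\sum_{j\ge0}\varrho^{-2j}D(\tilde Y_j)=\varrho^2\|\theta(Y_0)\|^2+\sum_{j<j_*}\varrho^{-2j}b_j .
$$

Apply the second inequality of (6) to $\hat y(\zeta)$ and average over the circle. This gives

$$
\sum_{j\le j_*}\varrho^{-2j}\mathcal E(Y_j)\le C\|Y_0\|^2+\sum_{j<j_*}\varrho^{-2j}\big(G_1\|U_j\|^2+G_2b_j\big).
$$

Take expectations. By Lemma 1, there is a constant $\tau^*$ such that for $\tau+\delta\le\tau^*$ the last sum is at most half of the left side. Letting $j_*\to\infty$, we obtain

$$
\sum_{j\ge0}\varrho^{-2j}\,\mathbb E\,\mathcal E(Y_j)\le C\,\mathbb E\|Y_0\|^2. \tag{7}
$$

This controls the amplitudes. For the phases, put $\alpha_j=\varrho^{-2j}\mathbb E\|\theta(Y_j)\|^2$. Lemma 1, the first inequality of (6) and the bound $\varrho\ge e^{-2c\Delta T}$ give

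$$
\alpha_{j+1}-\alpha_j=\varrho^{-2j-2}\,\mathbb E[b_j-D(Y_j)]\le C\varrho^{-2j}\,\mathbb E\,\mathcal E(Y_j).
$$

So $\alpha_j\le C\,\mathbb E\|Y_0\|^2$ by (7). Since $\|y\|^2\le C(\|\theta(y)\|^2+\mathcal E(y))$, we conclude that $\mathbb E\|Y_j\|^2\le C\varrho^{2j}\,\mathbb E\|Y_0\|^2$. ∎

The transverse stability theorem of [1] is part (b) for deterministic, periodic, balanced switching. For part (a), it is often unnecessary to compute $W_\eta$.

**Proposition 1.** *Assume (C), and let $\bar L$ be balanced, of strength at most $\Delta$, with $\lambda>0$. Condition (5) holds in each of the following cases.*

1. *$\mathcal M(z)\le m\operatorname{Re}z$ on the numerical range of $\bar L$ on $V$. Here $\eta=1$.*
2. *$\bar L$ is normal, for instance symmetric or circulant, and $\mathcal M(\Lambda)\le2m\operatorname{Re}\Lambda$ at its eigenvalues. Here $\eta$ depends only on $J,H,\Delta,m$.*
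3. *$\mathcal M<0$ at the eigenvalues of $\bar L$. Here $m$ and $\eta$ depend on $\bar L$.*

*Proof.* Case 1 is immediate. Case 3 holds because $\mathcal M$ is continuous and $W_\eta$ shrinks to the spectrum as $\eta\to0$, by compactness of the unit sphere.

In case 2, expand $v$ in an orthonormal eigenbasis. Each $z\in W_\eta$ is then the mean of a probability distribution on the eigenvalues, with variance at most $\eta^2|\operatorname{Re}z|$. Choose $s>0$ so that $\mathcal M$ is smooth near $\{|z|\le2s\}$. If $|z|\le s$, then for all $\Lambda\in\mathcal D$,

$$
\mathcal M(\Lambda)\ge\mathcal M(z)+\nabla\mathcal M(z)\cdot(\Lambda-z)-C|\Lambda-z|^2 .
$$

Averaging gives $\mathcal M(z)\le2m\operatorname{Re}z+C\eta^2|\operatorname{Re}z|$, which suffices when $C\eta^2\le m$. If $|z|>s$, then $|\operatorname{Re}z|\ge s^2/(2\Delta)$ and some eigenvalue lies within $\eta\sqrt{2\Delta}$ of $z$. Uniform continuity of $\mathcal M$ on $\mathcal D$ gives (5) for small $\eta$. ∎

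The order $\lambda$ of the decay rate cannot be improved in general. Indeed $|\mathcal M(z)|\le C|\operatorname{Re}z|$ on $\mathcal D$, and a normal $\bar L$ has an eigenvalue with real part $-\lambda$.

The same threshold gives local stability for the nonlinear system.

**Corollary 1.** *Under the hypotheses of Theorem 1(a), let $\tau+\delta\le\tau^*$ and let $\Gamma$ be the synchronous orbit. There is $r_0>0$, possibly depending on the network, with the following property. A solution of (1) starting at distance $\sigma_0<r_0$ from $\Gamma$ converges exponentially to $\Gamma$ with probability at least $1-\sigma_0^2/r_0^2$. For deterministic switching it always converges.*

*Proof.* Choose a subsequence of the $t_k$, starting at $t_0$, with gaps in $[T_1,T_1+1]$. Let $\sigma_j$ be the distance to $\Gamma$ at the $j$-th of these times, and linearize there about a nearest point of $\Gamma$.

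Theorem 1(a) applies to the transverse part, conditionally on the past and uniformly in the phase of $x_s$. By balance, the part along $\mathbf 1$ obeys $\dot\xi=J\xi$, so it approaches a tangent vector to $\Gamma$ exponentially. The nonlinear remainder over one gap is $O(\sigma_j^2)$. Taking $T_1$ large and then $r_0$ small, we get $\mathbb E[\sigma_{j+1}^2\mid\text{past}]\le\sigma_j^2/4$ whenever $\sigma_j\le r_0$.

Hence $4^j\sigma_j^2$, stopped when $\sigma_j$ first exceeds $r_0$, is a nonnegative supermartingale. It is stopped with probability at most $\sigma_0^2/r_0^2$, and it is almost surely bounded. ∎

## III. Application to Stuart–Landau oscillators

### A. A class of hypergraphs with a common threshold

Take $f(w)=(1+2i)w-(1+i)|w|^2w$ and $\mu=1-3i/4$, as in Fig. 2 of [1]. Let $h$ be $\mu w_1^2\bar w_1$, $\mu w_1^2\bar w_2$ or $\mu w_1w_2\bar w_3$, for $d=1,2,3$ respectively. In the rotating coordinates $w=e^{it}(1+\rho+i\vartheta)$, both Jacobians are constant:

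$$
J=\begin{pmatrix}-2&0\\-2&0\end{pmatrix},\qquad H=\begin{pmatrix}3&3/4\\-9/4&1\end{pmatrix}.
$$

The matrix $J+zH$ has trace $4z-2$ and determinant $-z/2+75z^2/16$. Near $z=0$ its leading eigenvalue is $z/4-15z^2/8+O(z^3)$, so (C) holds. For $z=-u+iv$ with $u>0$, the Routh–Hurwitz criterion for complex quadratics says that $\mathcal M(z)<0$ exactly when

$$
u\Big(2+\frac{107}4u+83u^2+75u^3\Big)>v^2\Big(15+\frac{11}8u+\frac{825}{64}u^2\Big).
$$

This holds in the region $v^2\le u/10$. In that region we also have $\mathcal M(z)\le-u/16+O(u^{3/2})$. Hence $\mathcal M(z)\le m\operatorname{Re}z$ on its intersection with $\mathcal D$, for some $m=m(\Delta)>0$.

For a balanced $\bar L$, define its asymmetry by

$$
\operatorname{asym}(\bar L)=\max_i\sum_{j\ne i}\frac{(\bar L_{ij}-\bar L_{ji})^2}{\bar L_{ij}+\bar L_{ji}},\qquad\text{with }0/0=0 .
$$

If $z=\langle\xi,\bar L\xi\rangle$ with $\|\xi\|=1$, then

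$$
\operatorname{Im}z=\frac12\sum_{i\ne j}(\bar L_{ij}-\bar L_{ji})\operatorname{Im}\big[\bar\xi_i(\xi_j-\xi_i)\big].
$$

Cauchy–Schwarz and (4) give $(\operatorname{Im}z)^2\le\operatorname{asym}(\bar L)\,|\operatorname{Re}z|$. By Proposition 1, for this oscillator a single threshold $\tau^*(\Delta)$ serves **all** balanced switching hypergraphs of strength at most $\Delta$ whose average is connected and has asymmetry at most $1/10$.

As an illustration, consider the two rings in Fig. 2 of [1]. Their weights from the neighbors $\ell+1,\ \ell+2,\ \ell-1,\ \ell-2$ are $(18,0,0.5,0)$ and $(0.14,0.13,8.1,0.3)$. Each is unstable for large $N$, since its long waves have $v^2/u$ tending to a limit greater than $2/15$. Let the first be active for a fraction $0.32$ of the time, in place of the value $0.37$ used in [1]. Then $\operatorname{asym}(\bar L)<0.098$ for every $N\ge5$. One fixed switching period therefore makes synchronization stable on all these rings, although $\lambda$ is of order $N^{-2}$.

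### B. The role of balance and of non-normality

By Theorem 1(b), neither balance nor normality is needed to average one fixed network. The next result, proved in Appendix C, shows that both affect whether the threshold is uniform.

**Theorem 2.** *Let $d=1$ and*

$$
f(w)=(\tfrac12+i)w-\tfrac12|w|^2w,\qquad h(w)=\tfrac12(9-5i)w+\tfrac32(i-1)w^2\bar w .
$$

*Then (C) holds, and $\mathcal M(z)\le2mz$ on $[-5/4,0]$ for some $m>0$. For every sufficiently small $\tau>0$, there is a piecewise constant $\tau$-periodic network of each of the following kinds, with strength at most $3$, for which (2) has an exponentially growing solution:*

*(i) the average is undirected and connected, with spectrum in $[-5/4,0)$;*

*(ii) every configuration is balanced, and all transverse eigenvalues of the average equal $-1$.*

By Proposition 1, the networks in (i) satisfy every hypothesis of Theorem 1(a), with fixed $m$ and $\eta$, except the balance of $L(t)$. The networks in (ii) show that $W_\eta$ cannot be replaced by the spectrum in (5).

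## IV. Conclusion

For nondegenerate hyperbolic limit cycles on balanced hypergraphs of bounded strength, the margin (5) yields a switching threshold that is independent of the network size and of the spectral gap. A small gap slows the convergence, but it does not call for faster switching. This holds for deterministic and random switching satisfying (3). It can fail if the configurations are unbalanced or if the margin is only spectral.

We have not obtained a closed formula for $\tau^*$, since some constants come from compactness arguments on the single-oscillator monodromy matrix. It also remains open whether the radius $r_0$ in Corollary 1 can be made independent of $N$, and whether a stronger MSF condition restores a uniform threshold for unbalanced switching.

## Appendix A: Proof of Lemma 1

All vectors in this appendix are real. Define $\theta_t,r_t,\mathcal E_t$ as in Sec. II, with $Z(t),p(t)$ in place of $Z(0),p(0)$. In setting (b) we take $Z=0$ and let each Laplacian act as $PL$, so that all statements about $\theta$ are trivial. Note that $\mathcal E_t^{1/2}$ is a norm bounded by $C\|\cdot\|$.

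**Basic estimates.** Fix $s$ and $y$, and write $\theta=\theta_s(y)$ and $r=r_s(y)$. Let $L$ be a Laplacian of strength at most $2\Delta$, balanced in setting (a), and put $q_L=\langle\theta,S_L\theta\rangle+\|r\|^2$. For every real $n\times n$ matrix $B$, (4) gives

$$
\|(L\otimes B)y\|\le C\|B\|\sqrt{q_L},\qquad\|L^\top\theta\|\le C\sqrt{q_L},\qquad|\langle\theta\otimes Z(s),(L\otimes B)y\rangle|\le C\|B\|\,q_L. \tag{A1}
$$

For the last bound, the inner product equals $-(Z^\top Bp)\langle\theta,S_L\theta\rangle+\langle L^\top\theta\otimes B^\top Z,r\rangle$.

Let $X(t,s)$ be the propagator of $\dot\xi=J\xi$, acting on the second tensor factor. It satisfies $\theta_t(X(t,s)y)=\theta_s(y)$ and $r_t(X(t,s)y)=X(t,s)r_s(y)$. Write the solution of (2) with value $y$ at time $s$ as $X(t,s)v(t)$. Then

$$
\dot v=(L(t)\otimes B(t))v,\qquad B(t)=X(s,t)H(t)X(t,s).
$$

For $|t-s|\le T+1$, the matrix $B$ is uniformly bounded and Lipschitz. Gronwall's inequality and (A1) yield

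$$
\|v(t)-y\|\le C\Big|\int_s^t\sqrt{q_{L(t')}}\,dt'\Big|. \tag{A2}
$$

For the constant Laplacian $\bar L$ we have $q_{\bar L}=\mathcal E_s(y)$. So, for $|t-s|\le T+1$,

$$
\mathcal E_t(\Psi(t,s)y)^{1/2}\le(1+C|t-s|)\,\mathcal E_s(y)^{1/2},\qquad\|\theta_t(\Psi(t,s)y)-\theta_s(y)\|\le C\,\mathcal E_s(y)^{1/2}. \tag{A3}
$$

Along the averaged flow, $\dot\theta=\bar L(I\otimes Z^\top H)y$. Integrating over the same range gives

$$
\theta_t(\Psi(t,s)y)=\theta_s(y)+\bar L\varphi,\qquad\|\varphi\|\le C\|y\|. \tag{A4}
$$

**One window.** Let $y_k=y(t_k)$, with phase $\theta_k$ and energy $\mathcal E_k$ at time $t_k$. Set $u_k=y_{k+1}-\Psi(t_{k+1},t_k)y_k$. We claim that

$$
\begin{gathered}
\mathbb E_k\|u_k\|^2\le C\tau_k^2\,\mathcal E_k,\qquad\|\mathbb E_ku_k\|\le C\tau_k(\tau+\delta)\,\mathcal E_k^{1/2},\\
|\langle\theta_k,\theta_{t_{k+1}}(\mathbb E_ku_k)\rangle|\le C\tau_k(\tau+\delta)\,\mathcal E_k .
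\end{gathered}\tag{A5}
$$

Take $s=t_k$ and $y=y_k$ above. All integrals in this step are over $[t_k,t_{k+1}]$. Put $\mathcal Q=\int q_{L(t)}\,dt$. By (3) and (4), $\mathbb E_k\mathcal Q\le2\tau_k\mathcal E_k$. By (A2), $\|v(t)-y_k\|\le C\sqrt{\tau_k\mathcal Q}$ on the window. Now write

$$
v(t_{k+1})-y_k=\Big(\int L(t)\,dt\otimes B(t_k)\Big)y_k+R,
$$

where

$$
R=\int\Big[\big(L(t)\otimes(B(t)-B(t_k))\big)y_k+\big(L(t)\otimes B(t)\big)(v(t)-y_k)\Big]dt .
$$

By (A1) and Cauchy–Schwarz,

$$
\|R\|\le C\tau_k\sqrt{\tau_k\mathcal Q},\qquad|\langle\theta_k\otimes Z(t_k),R\rangle|\le C\tau_k\mathcal Q .
$$

In the latter bound, the second term of $R$ is estimated by moving $L(t)$ onto $\theta_k$. The same formulas hold for the function $\bar v$ associated with $\bar L$, with $\mathcal Q$ replaced by $\tau_k\mathcal E_k$.

Since $u_k=X(t_{k+1},t_k)(v-\bar v)(t_{k+1})$, the first bound in (A5) follows. For the other two, (3) allows us to write

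$$
\mathbb E_k\int(L(t)-\bar L)\,dt=\tau_k\delta\,(L'-\bar L).
$$

Here $L'$ is a Laplacian with $0\le L'_{ij}\le2\bar L_{ij}$ for $i\ne j$, and it is balanced in setting (a). In particular $q_{L'}\le2\mathcal E_k$. Applying (A1) to $L'$ and $\bar L$, and adding the remainders, proves (A5).

**One block.** Let $I_j=\{k:\ jT<t_{k+1}\le(j+1)T\}$. If $I_j$ is empty, then $U_j=0$ and $b_j=0$. Otherwise $\sum_{k\in I_j}\tau_k\le T+1$ and

$$
U_j=\sum_{k\in I_j}\Psi((j+1)T,t_{k+1})\,u_k .
$$

For the first $k\in I_j$ we have $y_k=\Psi(t_k,jT)Y_j$, so $\mathcal E_k\le C\mathcal E(Y_j)$ by (A3). Moreover, (A3) and (A5) give $(\mathbb E\,\mathcal E_{k+1})^{1/2}\le(1+C\tau_k)(\mathbb E\,\mathcal E_k)^{1/2}$. Therefore

$$
\mathbb E\,\mathcal E_k\le C\,\mathbb E\,\mathcal E(Y_j),\qquad k\in I_j. \tag{A6}
$$

Split each $u_k$ into $u_k-\mathbb E_ku_k$ and $\mathbb E_ku_k$. The first parts contribute orthogonal martingale differences to $U_j$. By (A5) and (A6),

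$$
\mathbb E\|U_j\|^2\le C\big[\tau+(\tau+\delta)^2\big]\,\mathbb E\,\mathcal E(Y_j).
$$

Finally, let $\Theta_k=\theta\circ\Psi((j+1)T,t_{k+1})$ and $\bar y_k=\Psi(t_{k+1},t_k)y_k$. Telescoping gives

$$
b_j=\sum_{k\in I_j}\big(2\langle\Theta_k\bar y_k,\Theta_ku_k\rangle+\|\Theta_ku_k\|^2\big).
$$

By (A3), $\|\Theta_k\bar y_k-\theta_k\|\le C\mathcal E_k^{1/2}$. By (A4), $\Theta_k\mathbb E_ku_k=\theta_{t_{k+1}}(\mathbb E_ku_k)+\bar L\varphi$ with $\|\varphi\|\le C\|\mathbb E_ku_k\|$. Also $\|\bar L^\top\theta_k\|\le C\mathcal E_k^{1/2}$. So by (A5), the conditional expectation of the $k$-th term is at most $C\tau_k(\tau+\delta)\mathcal E_k$ in absolute value. Summing and using (A6) completes the proof. ∎

## Appendix B: Proof of Lemma 2

Write $Z=Z(0)$ and $p=p(0)$. The set $\mathcal K=\{z\in\mathcal D:\ \mathcal M(z)\le m\operatorname{Re}z\}$ is compact and does not depend on the network. It contains $0$ and $W_\eta(\bar L)$.

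**Step 1: a uniform functional calculus.** Let $z_0\notin\mathcal K$, let $v\in V_{\mathbb C}$ be a unit vector, and put $z=\langle v,\bar Lv\rangle$. Then

$$
\beta^2:=\|(\bar L-z_0)v\|^2=\|(\bar L-z)v\|^2+|z-z_0|^2 .
$$

If $z\in W_\eta$, then $\operatorname{dist}(z_0,\mathcal K)\le\beta$. Otherwise $\beta^2\ge\eta^2|\operatorname{Re}z|\ge\eta^2|z|^2/(2\Delta)$, and so $\operatorname{dist}(z_0,\mathcal K)\le|z_0|\le(1+\sqrt{2\Delta}/\eta)\beta$. Hence

$$
\|(z_0-\bar L)^{-1}\|\le\frac{1+\sqrt{2\Delta}/\eta}{\operatorname{dist}(z_0,\mathcal K)} .
$$

For a matrix function $F$ holomorphic on an open set $\Omega\supset\mathcal K$, define

$$
F(\bar L)=\frac1{2\pi i}\oint(z-\bar L)^{-1}\otimes F(z)\,dz
$$

along a fixed cycle surrounding $\mathcal K$ in $\Omega$. This calculus is multiplicative, it gives $\Phi(\bar L)=\Psi_0$, and

$$
\|F(\bar L)\|\le C_\Omega\sup_\Omega\|F\|, \tag{B1}
$$

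with $C_\Omega$ independent of the network.

**Step 2: the bound on $D$.** Since $Z^\top\Phi(0)=Z^\top$, we can write $Z^\top\Phi(z)=Z^\top+z\psi(z)$ with $\psi$ entire. With $\theta=\theta(y)$, this gives

$$
\theta(\Psi_0y)=\theta+\bar L\,\psi(\bar L)y. \tag{B2}
$$

Now $\psi(\bar L)y=g_0\theta+\varphi_0$, where $g_0=\psi(0)p$ is real and $\|\varphi_0\|\le C(\|\bar L\theta\|+\|r\|)\le C\mathcal E(y)^{1/2}$. By (4), the quantities $\operatorname{Re}\langle\theta,g_0\bar L\theta\rangle$, $\langle\bar L^\top\theta,\varphi_0\rangle$ and $\|\bar L\psi(\bar L)y\|^2$ are all $O(\mathcal E(y))$. Also $(1-\varrho^2)\|\theta\|^2\le mT\lambda\|\theta\|^2\le mT\,\mathcal E(y)$ for any $c\le m/2$. Thus $|D(y)|\le C_0\mathcal E(y)$.

**Step 3: inverting $\zeta-\Psi_0$.** Let $\chi(\zeta,z)=\det(\zeta-\Phi(z))$. By (C) and the definition of $\mathcal K$, the only zero of $\chi$ with $|\zeta|=1$ and $z\in\mathcal K$ is $(1,0)$. The zero of $\chi(1,\cdot)$ at $0$ is simple, because $\nu'(0)\ne0$.

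Choose a bounded open set $\Omega\supset\mathcal K$ whose closure contains no other zero of $\chi(1,\cdot)$. Choose $s>0$ such that $\{|z|\le s\}\subset\Omega$ and such that, near this disc, $\nu(z)$ is simple and has a holomorphic eigenvector $e(z)$ with $Z^\top e(z)=1$. Then $e(0)=p$.

By Rouché's theorem and the inverse function theorem, there is $s_1>0$ such that for $|\zeta-1|\le s_1$ the function $\chi(\zeta,\cdot)$ has exactly one zero $z_\zeta$ in $\overline\Omega$. This zero is simple, $|z_\zeta|\le s/2$, and $\nu(z_\zeta)=\zeta$. The residue of $(\zeta-\Phi(z))^{-1}$ at $z_\zeta$ has its range in $\mathbb Ce(z_\zeta)$. Therefore the two functions

$$
(z-z_\zeta)(\zeta-\Phi(z))^{-1},\qquad\big(I-e(z_\zeta)Z^\top\big)(\zeta-\Phi(z))^{-1}
$$

are holomorphic in $\Omega$. They are bounded uniformly in $\zeta$, by compactness for $|z|\ge s$ and by the maximum principle for $|z|\le s$.

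Put $\epsilon=\|(\zeta-\Psi_0)y\|$. Applying (B1) to these two functions gives

$$
\|(\bar L-z_\zeta)\theta\|+\|y-\theta\otimes e(z_\zeta)\|\le C\epsilon\qquad\text{if }|\zeta-1|\le s_1. \tag{B3}
$$

By compactness there are also $s_0\in(0,1)$ and a neighborhood of $\mathcal K$ on which $(\zeta-\Phi(z))^{-1}$ is uniformly bounded for $1-s_0\le|\zeta|\le1$ and $|\zeta-1|\ge s_1$. For such $\zeta$, (B1) gives

$$
\|y\|\le C\epsilon. \tag{B4}
$$

Fix $c\in(0,m/2]$ with $e^{-2c\Delta T}\ge1-s_0$. Then (B3) or (B4) applies at every point of the circle $|\zeta|=\varrho$.

**Step 4: approximate eigenvectors dissipate.** Normalize $\mathcal E(y)=1$. We show that there are constants $\epsilon_0,c_1>0$ such that $\epsilon\le\epsilon_0$ implies $D(y)\ge c_1$.

For small $\epsilon$, (B4) contradicts $\mathcal E(y)\le C\|y\|^2$. So (B3) holds, and

$$
\|r\|\le C|z_\zeta|\,\|\theta\|+C\epsilon\le C\|\bar L\theta\|+C\epsilon .
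$$

With (4), this gives $1\le C\langle\theta,S\theta\rangle+C\epsilon^2$. Thus $\langle\theta,S\theta\rangle\ge c_2$ for a constant $c_2>0$, and $\|\theta\|^2\ge c_2/(2\Delta)$.

Let $w=\langle\theta,\bar L\theta\rangle/\|\theta\|^2$. Then $|\operatorname{Re}w|\,\|\theta\|^2\ge c_2$, while (B3) gives

$$
\|(\bar L-w)\theta\|^2+|w-z_\zeta|^2\|\theta\|^2\le C\epsilon^2 .
$$

For small $\epsilon$ it follows that $w\in W_\eta$, that $|w|\le s$, and that $\|y-\theta\otimes e(w)\|\le C\epsilon$.

Put $g=\psi(w)e(w)$, so that $\nu(w)=1+wg$. Applying (B1) to $(\psi(z)-\psi(w))/(z-w)$, we find $\psi(\bar L)y=g\theta+\varphi$ with $\|\varphi\|\le C\epsilon$. Then (B2) becomes

$$
\theta(\Psi_0y)=\nu(w)\theta+g(\bar L-w)\theta+\bar L\varphi .
$$

The second term is orthogonal to $\theta$. The third satisfies $|\langle\theta,\bar L\varphi\rangle|\le\|\bar L^\top\theta\|\,\|\varphi\|\le C\epsilon$, by (4). Both have norm $O(\epsilon)$. Consequently, however large $\|\theta\|$ may be,

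$$
\|\theta(\Psi_0y)\|^2\le|\nu(w)|^2\|\theta\|^2+C\epsilon .
$$

Let $u=|\operatorname{Re}w|\in[\lambda,2\Delta]$. By (5), $|\nu(w)|^2\le e^{-2mTu}$. Since $c\le m/2$, we have $\varrho^2\ge e^{-mTu}$. Hence $\varrho^2-|\nu(w)|^2\ge c_3u$ for a constant $c_3>0$. Therefore $D(y)\ge c_2c_3-C\epsilon\ge c_1$ for small $\epsilon$, as claimed.

To conclude, take $G_2=1/c_1$ and $G_1=(1+C_0/c_1)/\epsilon_0^2$. Then $G_1\epsilon^2+G_2D(y)\ge1$, by Step 4 if $\epsilon\le\epsilon_0$ and by Step 2 otherwise. ∎

## Appendix C: Proof of Theorem 2

In rotating coordinates about $w=e^{it}$, we have $p=Z=(0,1)^\top$ and

$$
J=\begin{pmatrix}-1&0\\0&0\end{pmatrix},\qquad H=\begin{pmatrix}0&1\\2&3\end{pmatrix},\qquad B:=H-J=\begin{pmatrix}1&1\\2&3\end{pmatrix}.
$$

The matrix $J+zH$ has trace $3z-1$ and determinant $-z(3+2z)$, and $Z^\top Hp=3$. This proves (C) and the bound on $\mathcal M$.

Consider real $\tau$-periodic $L^2$ functions, with time mean $\langle\cdot\rangle$ and the normalized norm. For $0\le\gamma\le1$, let $G_\gamma=(\partial_t+\gamma+B)^{-1}H$. On constants it acts as the matrix $Q_\gamma=(\gamma+B)^{-1}H$. It preserves the functions of zero mean, and on these

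$$
G_\gamma=\partial_t^{-1}H-\partial_t^{-2}(\gamma+B)H+O(\tau^3),\qquad\|G_\gamma\|=O(\tau). \tag{C1}
$$

Direct computation gives

$$
Q_0=\begin{pmatrix}-2&0\\2&1\end{pmatrix},\qquad Q_0^k=I-\Pi+(-2)^k\Pi,\qquad\Pi=\begin{pmatrix}1&0\\-2/3&0\end{pmatrix}.
$$

Let $s(t)$ equal $1$ on the first half of each period and $-1$ on the second, and let $\tilde s(t)=s(t-\tau/4)$. Then

$$
\langle s\,\partial_t^{-1}s\rangle=0,\qquad-\langle s\,\partial_t^{-2}s\rangle=\tau^2/48,\qquad\langle\tilde s\,\partial_t^{-1}s\rangle=\tau/8. \tag{C2}
$$

**Part (i).** Take a rooted tree of depth $R\ge5$ in which each non-leaf has $b$ children. Let $b\ge100$ be even and put $q=1/b$. Each parent receives from each child with weight $q$. A node at depth $k$ receives from its parent with weight $q\sigma_k(t)$, where $\sigma_k=1+s$ for $k\in\{1,2,R-1,R\}$ and $\sigma_k=1$ otherwise.

The strength is at most $3$. The average is the undirected tree with weights $q$. The adjacency matrix of the tree has norm at most $2\sqrt b$, so the averaged spectrum lies in $[-1-q-2\sqrt q,0)\subset[-5/4,0)$.

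Split the subtrees of the root into two equal groups. Consider perturbations that vanish at the root and take the values $y_k$ and $-y_k$ at depth $k$ in the two groups. They form an invariant transverse subspace, on which

$$
\dot y_k=Jy_k+H(y_{k+1}-y_k)+q\sigma_kH(y_{k-1}-y_k),\qquad y_0=0,
$$

with the second term absent for $k=R$. We look for a solution $y_k=e^{q^Rgt}(p+q^kv_k(t))$, with $v_k$ periodic, $v_0=-p$ and $\langle p^\top v_R\rangle=0$. After division by $q^k$, the equations are polynomial in $q$. At $q=0$ they read

$$
v_k=G_0(\sigma_kv_{k-1})\quad(1\le k<R),\qquad\dot v_R-Jv_R+gp=\sigma_RHv_{R-1}.
$$

This is an invertible triangular linear system for $(v_1,\dots,v_R,g)$. Its solution has $g=g_*:=p^\top H\langle\sigma_Rv_{R-1}\rangle$. By the implicit function theorem in the periodic Sobolev space $H^1$, a solution exists for all small $q$, with $g\to g_*$. It remains to choose $R$ so that $g_*>0$.

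Define a matrix $E$ by $E\xi=\langle sG_0(s\xi)\rangle$ for constant $\xi$. Then $\langle(1+s)G_0((1+s)\xi)\rangle=(Q_0+E)\xi$. By (C1) and (C2), $E=\frac{\tau^2}{48}BH+O(\tau^3)$.

The mean of $v_2$ is $-Q_0(Q_0+E)p$. Its zero-mean part is contracted at each of the next $R-4$ levels, by (C1). For fixed small $\tau$ and $R\to\infty$, we obtain

$$
g_*=-p^\top H(Q_0+E)\,Q_0^{R-3}\,(Q_0+E)p+o(1).
$$

Now $\Pi Q_0p=0$, $p^\top HQ_0\Pi=0$ and $p^\top H(BH)\Pi(BH)p=-64/3$. Therefore

$$
g_*=(-2)^{R-3}\Big[\frac{64}3\Big(\frac{\tau^2}{48}\Big)^2+O(\tau^5)\Big]+O(1),
$$

with error terms uniform in $R$. This is positive for large odd $R$. Fixing such an $R$ and then taking $b$ large proves (i).

**Part (ii).** We use a variant of the de Bruijn graph. The nodes are the words $\omega\in\{\pm1\}^R$, with $R\ge3$ and letters indexed modulo $R$. Put $s_1=s$, $s_2=\tilde s$, and $s_k=1$ otherwise. At time $t$, node $\omega$ receives with weight one from the node $\omega'$ given by $\omega'_{k-1}=s_k(t)\omega_k$. Self-loops are ignored. Then $L(t)+I$ is a permutation matrix, so $L(t)$ is balanced and has strength at most one.

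The pair $(s,\tilde s)$ takes its four values for equal times. Hence $\bar L+I$ is the Markov kernel that shifts a word and multiplies two of its letters by independent uniform signs. After $R$ steps the word is uniformly distributed. So $(\bar L+I)^R=0$ on $V$, and all transverse eigenvalues equal $-1$.

The perturbations $y(\omega)=\sum_k\omega_ky_k$ form an invariant transverse subspace, on which $\dot y_k=-By_k+s_kHy_{k-1}$. There is a solution of the form $e^{\gamma t}$ times a periodic function whenever the equation

$$
v=G_\gamma^{R-1}F_\gamma v,\qquad F_\gamma v:=\tilde s\,G_\gamma(sv), \tag{C3}
$$

has a nonzero periodic solution.

The eigenvalues of $Q_\gamma$ are the roots of $(\gamma^2+4\gamma+1)\kappa^2-(3\gamma-1)\kappa-2$. One root $\kappa'_\gamma$ lies in $(0,1]$. The other root $\kappa_\gamma$ is negative, with $\kappa_0=-2$ and $|\kappa_1|<1$. Write its spectral projection as $a_\gamma l_\gamma^\top$, continuously in $\gamma$, with $a_0=(1,-2/3)^\top$ and $l_0=(1,0)^\top$. Then

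$$
G_\gamma^{R-1}F_\gamma v=\kappa_\gamma^{R-1}a_\gamma l_\gamma^\top\langle F_\gamma v\rangle+\mathcal R_\gamma v,
$$

where

$$
\mathcal R_\gamma v=(\kappa'_\gamma)^{R-1}(I-a_\gamma l_\gamma^\top)\langle F_\gamma v\rangle+G_\gamma^{R-1}\big(F_\gamma v-\langle F_\gamma v\rangle\big).
$$

Since $\tilde s$ has zero mean, (C1) shows that $v\mapsto\langle F_\gamma v\rangle$ has norm $O(\tau)$. Thus $\|\mathcal R_\gamma\|=O(\tau)$, uniformly in $R$ and $\gamma$. The nonzero function $v_\gamma=(I-\mathcal R_\gamma)^{-1}a_\gamma$ solves (C3) provided that

$$
\phi(\gamma):=\kappa_\gamma^{R-1}\,l_\gamma^\top\langle F_\gamma v_\gamma\rangle=1 .
$$

By (C1) and (C2),

$$
\phi(\gamma)=\kappa_\gamma^{R-1}\Big[\frac\tau8\,l_\gamma^\top Ha_\gamma+O(\tau^2)\Big].
$$

For small $\tau$, we have $|\phi(1)|<1$. On the other hand, $\phi(0)=(-2)^{R-1}[-\tau/12+O(\tau^2)]$ exceeds $1$ for large even $R$. Since $\phi$ is real and continuous, $\phi(\gamma)=1$ for some $\gamma\in(0,1)$. This gives an exponentially growing transverse solution and proves (ii). ∎
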